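# A Multilevel Algorithm for Principal Component Pursuit in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component pursuit (PCP) splits an $m\times n$ matrix $D$, $m\ge n$, into a low-rank and a sparse part by minimising $\|L\|_*+\lambda\|D-L\|_1$. Hovhannisyan, Panagakis, Parpas and Zafeiriou proposed a multilevel augmented Lagrangian method that computes singular value decompositions (SVDs) only on a coarse model. Their convergence theorem assumes that the solution lies in a prescribed coarse space, and its error cannot be chosen by the user. We remove both limitations by learning the coarse model and the penalty from the data. For every input with a solution of rank at most $r$, our randomised algorithm finds a feasible point within a factor $1+\epsilon$ of the optimum in time $(m+\lambda^2mn)\,\mathrm{poly}(r,\log m,1/\epsilon)$. For the usual choice $\lambda=1/\sqrt m$ this is nearly linear in $m$, so most of the matrix need not be read. We assume no incoherence, sparsity pattern, growth condition or warm start. The dependence on $m$, $n$ and $\lambda$ is optimal up to logarithmic factors.

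## 1 Introduction

Many data matrices are close to low rank except for some grossly wrong entries. Robust principal component analysis (RPCA) seeks the low-rank part, and its standard convex model is PCP [2]:

$$\min_L\ F(L):=\|L\|_*+\lambda\|D-L\|_1,\qquad D\in\mathbb R^{m\times n},\quad m\ge n. \tag{1}$$

The sparse part is $S=D-L$, and the usual weight is $\lambda=1/\sqrt m$.

General solvers for (1) include the inexact augmented Lagrange multiplier method (IALM) [3] and smoothing methods [4]. For the usual weight, the ergodic analysis of [5, 6] guarantees relative error $\epsilon$ after $O(\sqrt n/\epsilon)$ iterations. Each iteration may need an SVD of cost $O(mn^2)$.

Much work has gone into making the iterations cheaper. Frank–Wolfe methods [7, 8] compute one singular pair per step, but their rate on nonsmooth problems is $O(1/\sqrt k)$. Truncated SVDs are known to suffice under strict complementarity and a warm start [9], under a curvature condition [10], or under quadratic growth [11]. All these methods process the whole matrix. Subsampling methods [12, 13, 14] can avoid this, but they recover a planted incoherent matrix under restrictions on the corruptions. For arbitrary inputs, sketching algorithms are known for the related problem of $\ell_1$ low-rank approximation [15, 16, 17]. That problem has no nuclear norm term, and a relative-error algorithm for it must read the input [15].

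The closest work is the multilevel IALM (ML-IALM) of Hovhannisyan et al. [1]. It fixes a restriction operator $R\in\mathbb R^{n\times n_H}$ and computes only SVDs of size $m\times n_H$. Their main theorem assumes that a solution has rank at most $n_H$, that it has the form $L_HR^\top$, and that $R$ is normalised. It asserts asymptotic convergence to an approximately feasible and approximately optimal point. It gives no rate, and its error depends on $R$ and on the iterates.

In this paper we keep only the rank hypothesis. Our contributions are as follows.

- In Section 2.2 we show that, under the hypotheses of [1], ML-IALM can miss the optimum by a factor $\sqrt n$. A guarantee of small error therefore requires a change of algorithm.
- In Section 3.1 we compute, from a sample of $D$, row and column weights that make PCP well scaled independently of its dimensions (Theorem 1). This replaces the assumption of a known coarse space.
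- In Section 3.2 we prove a dimension-free $O(1/T)$ bound for $T$ iterations of a weighted ML-IALM (Theorem 2).
- In Section 3.3 we prove the main result (Theorem 3): relative error $\epsilon$ in time $(m+\lambda^2mn)\,\mathrm{poly}(r,\log m,1/\epsilon)$ on every input with a solution of rank at most $r$. To our knowledge, even time $mn\,\mathrm{poly}(r,\log m,1/\epsilon)$ has not been published in this generality.
- In Section 3.4 we show that $\Omega(m+\lambda^2mn)$ entries must be read, already for $r=1$ (Theorem 4).

Several tools are borrowed. Lemma 1 is the usual primal–dual estimate [5, 6], and Lemma 5 rests on the column sampling bound of [19]. Row and column weights appear in the weighted trace norm [20] and in diagonal preconditioning [21]. Refining a crude solution by working on its residual is used in [15, 16]. Lemma 6 combines Cauchy sketches [15, 22] with the repeated uniform sampling of [17] and the leverage score argument of [18].

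*Notation.* We write $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the nuclear, Frobenius, spectral and entrywise $\ell_1$ norms. The rows and columns of $X$ are $X_{i\cdot}$ and $X_{\cdot j}$, the coordinate vectors are $e_j$, and $x_+=\max\{x,0\}$. Superscripts in parentheses count iterations.

## 2 Principal Component Pursuit and Robust PCA

We assume $D\ne0$, $m\ge 2$ and $0<\lambda\le1$. (For $\lambda\ge1$ the matrix $L=D$ is optimal.) Let $f^\star=\min F$. For $1\le r\le n$ put

$$f_r=\min\{F(L):\operatorname{rank}L\le r\},$$

and let $L^\star$ attain this minimum. Then $f_r=f^\star$ exactly when (1) has a solution of rank at most $r$. Our guarantees are relative to $f_r$, so they apply to every input.

We count real arithmetic operations. Reading an entry of $D$, or drawing a uniform or Cauchy variable, costs one unit. An SVD of order $k$ costs $O(k^3)$. Low-rank matrices are stored and returned in factored form. The matrix $S=D-L$ is implicit, so the constraint $L+S=D$ holds exactly.

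We will use one family of examples twice.

**Example.** Let $D$ have rank one, with entries $\pm1$ on a $k_1\times k_2$ block and zero elsewhere, where $\lambda^2k_1k_2\ge1$. The matrix $Y=D/\sqrt{k_1k_2}$ has $\|Y\|_2=1$ and $|Y_{ij}|\le\lambda$. Hence $F(L)\ge\langle Y,D\rangle=\sqrt{k_1k_2}$ for all $L$, and $L=D$ is optimal.

### 2.1 Inexact ALM for Robust PCA

Let $\mathcal B$ be a compact convex set of matrices containing $0$, with $\|Y\|_F\le\omega$ on $\mathcal B$. Given a matrix $E$, put $h(X)=\max_{Y\in\mathcal B}\langle Y,E-X\rangle$. For $\mu>0$ and $X^{(0)}=Y^{(0)}=Y^{(-1)}=0$, consider

$$M^{(k)}=X^{(k)}+\mu^{-1}\big(2Y^{(k)}-Y^{(k-1)}\big),\qquad Y^{(k+1)}=\mathcal P_{\mathcal B}\big[Y^{(k)}+\mu(E-X^{(k+1)})\big], \tag{2}$$

where $\mathcal P_{\mathcal B}$ is the Euclidean projection. If $X^{(k+1)}$ minimises $\phi(X)+\frac\mu2\|X-M^{(k)}\|_F^2$, this is IALM for $\phi+h$. The variable $S^{(k)}=E-X^{(k)}-\mu^{-1}(Y^{(k)}-Y^{(k-1)})$ has been eliminated. We need an estimate that holds however the $X^{(k+1)}$ are chosen.

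**Lemma 1.** *Let $X^{(1)},\dots,X^{(T)}$ be arbitrary, with average $\bar X$, and let (2) hold. Then for every $X$,*

$$h(\bar X)-h(X)+\frac\mu T\sum_{k=0}^{T-1}\langle M^{(k)}-X^{(k+1)},X^{(k+1)}-X\rangle\le\frac{\mu\|X\|_F^2+\omega^2/\mu}{2T}.$$

*Proof.* Fix $Y\in\mathcal B$. Write $x_k=X^{(k)}-X$, $y_k=Y^{(k)}-Y$ and $d_k=Y^{(k)}-Y^{(k-1)}$, and use Frobenius norms throughout. The projection inequality and $h(X)\ge\langle Y^{(k+1)},E-X\rangle$ give

$$\langle Y,E-X^{(k+1)}\rangle-h(X)\le\tfrac1{2\mu}\big(\|y_k\|^2-\|y_{k+1}\|^2-\|d_{k+1}\|^2\big)-\langle Y^{(k+1)},x_{k+1}\rangle .$$

Also,

$$\mu\langle M^{(k)}-X^{(k+1)},x_{k+1}\rangle=\tfrac\mu2\big(\|x_k\|^2-\|x_{k+1}\|^2-\|x_{k+1}-x_k\|^2\big)+\langle Y^{(k)}+d_k,x_{k+1}\rangle .$$

Add the two relations. Their last terms sum to $\langle d_k-d_{k+1},x_{k+1}\rangle$, and

$$\langle d_k,x_{k+1}\rangle\le\langle d_k,x_k\rangle+\tfrac1{2\mu}\|d_k\|^2+\tfrac\mu2\|x_{k+1}-x_k\|^2 .$$

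The total is thus at most $\Phi_k-\Phi_{k+1}$, where $\Phi_k=\frac\mu2\|x_k+d_k/\mu\|^2+\frac1{2\mu}\|y_k\|^2\ge0$. Average over $k$ and maximise over $Y$. ∎

For ordinary IALM, $\mathcal B$ is the box $|Y_{ij}|\le\lambda$ and $\omega=\lambda\sqrt{mn}$. This is the origin of the factor $\sqrt n$ in its iteration bound.

### 2.2 Multilevel IALM with a Fixed Restriction

Let $\mathcal S_\tau$ and $\mathcal T_\tau$ denote soft thresholding of entries and of singular values. The iteration of [1] is

$$\begin{aligned}
L^{(k+1)}&=\mathcal T_{1/\mu_k}\big[(D-S^{(k)}+\mu_k^{-1}Y^{(k)})R\big]R^\top,\\
S^{(k+1)}&=\mathcal S_{\lambda/\mu_k}\big[D-L^{(k+1)}+\mu_k^{-1}Y^{(k)}\big],\\
Y^{(k+1)}&=Y^{(k)}+\mu_k(D-L^{(k+1)}-S^{(k+1)}).
\end{aligned}$$

Its analysis assumes that $R$ has independent columns, that $\|R\|_*\le1$, and that $\sum_k\mu_k^{-2}<\infty$.

**Proposition 1.** *Under these assumptions, if $n_H\ge2$, then $(L^{(k)},S^{(k)})\to(0,D)$ for every $D$.*

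*Proof.* After the first update, $|Y_{ij}^{(k)}|\le\lambda$. Since $\mu_k\to\infty$, we get $D-S^{(k)}-L^{(k)}\to0$. Thresholding does not increase the Frobenius norm, so

$$\|L^{(k+1)}\|_F\le\|R\|_2^2\big(\|L^{(k)}\|_F+o(1)\big).$$

Finally, $\|R\|_2<\|R\|_*\le1$ because $R$ has rank at least two. ∎

Take $\lambda=1/\sqrt m$, let $D$ be the all-ones matrix, and let the range of $R$ contain the all-ones vector. By the Example, $L=D$ is a solution, and it has the form $L_HR^\top$. Yet $F(0)=\sqrt n\,f^\star$.

## 3 Multilevel Algorithms

Our algorithm works in cycles. A cycle starts from a low-rank matrix $L_0$, computes weights, improves $L_0$ by a weighted ML-IALM, and reduces the rank of the result.

### 3.1 The Coarse Model

Fix $L_0$ of rank at most $r_0$, with compact SVD $U_0\Sigma V_0^\top$, and fix $\eta,\delta\in(0,1/2]$. Put

$$E=D-L_0,\quad F_0=F(L_0),\quad\rho=r+r_0,\quad\ell_i=(U_0\Sigma U_0^\top)_{ii},\quad\ell_j'=(V_0\Sigma V_0^\top)_{jj}.$$

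The number $F_0>0$ is used only in the analysis. The weights below indicate how large a correction each row and column may need.

> **Algorithm 1 (Weights).** Set $p=\lceil8\rho\eta^{-5}\delta^{-2}\rceil$, $n_\lambda=\lceil\lambda^2mn\rceil$, $\alpha=\ell$ and $\beta=\ell'$. Perform $p$ independent trials:
>
> 1. Draw $n_\lambda$ independent uniform positions $(i_u,j_u)$, and put $z=\frac{\lambda mn}{n_\lambda}\sum_u|E_{i_uj_u}|$. If $z=0$, end the trial.
> 2. Select one of the draws, $(i^*,j^*)$, with probability proportional to $|E_{i_uj_u}|$.
> 3. Read column $j^*$ and row $i^*$ of $E$. Add $\frac zp\frac{|E_{ij^*}|}{\|E_{\cdot j^*}\|_1}$ to every $\alpha_i$, and add $\frac zp\frac{|E_{i^*j}|}{\|E_{i^*\cdot}\|_1}$ to every $\beta_j$.
>
> Return $\alpha$, $\beta$ and $\Gamma=\sum_i\alpha_i=\sum_j\beta_j$.

The cost is $(m+\lambda^2mn)\,\mathrm{poly}(\rho,1/\eta,1/\delta)$, and $\mathbb E\,\Gamma=F_0$. For a correction $\Delta$, set $g_{ij}=\lambda\min\{|E_{ij}|,|\Delta_{ij}|\}$ and define the *defect*

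$$\operatorname{def}(\Delta)=\sum_i\Big(\sum_jg_{ij}-\frac{\alpha_i}\eta\Big)_++\sum_j\Big(\sum_ig_{ij}-\frac{\beta_j}\eta\Big)_+ .$$

We first show that a correction with small defect can be trimmed to respect the weights.

**Lemma 2.** *By setting some rows and columns of $\Delta$ to zero, one obtains a matrix $\Delta^\circ$ with*

$$\lambda\|\Delta^\circ_{i\cdot}\|_1\le3\alpha_i/\eta,\qquad\lambda\|\Delta^\circ_{\cdot j}\|_1\le3\beta_j/\eta\qquad\text{for all }i,j, \tag{3}$$

*and $F(L_0+\Delta^\circ)\le F(L_0+\Delta)+2\operatorname{def}(\Delta)+\eta F_0/2$.*

*Proof.* While a row or column of the current matrix violates (3), set it to zero. Each row or column is deleted at most once. For real $u,v$ we have $|u|-|u-v|\le2\min\{|u|,|v|\}-|v|$. Deleting row $i$ therefore changes the $\ell_1$ term of $F$ by at most

$$2\sum_jg_{ij}-\frac{3\alpha_i}\eta\le2\Big(\sum_jg_{ij}-\frac{\alpha_i}\eta\Big)_+-\frac{\ell_i}\eta .$$

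The same holds for columns. Let $x$ be the sum of $\ell_i$ over deleted rows, and $y$ the sum of $\ell'_j$ over deleted columns. The total change in the $\ell_1$ term is at most $2\operatorname{def}(\Delta)-(x+y)/\eta$.

Let $P$ and $Q$ be the coordinate projections onto the surviving rows and columns. Then

$$L_0+\Delta^\circ=P(L_0+\Delta)Q+(I-P)L_0+PL_0(I-Q).$$

The first term has nuclear norm at most $\|L_0+\Delta\|_*$. The second has nuclear norm at most $\|(I-P)U_0\Sigma^{1/2}\|_F\|V_0\Sigma^{1/2}\|_F\le\sqrt{xF_0}$. Similarly, the third has nuclear norm at most $\sqrt{yF_0}$. To finish, use $\sqrt{xF_0}-x/\eta\le\eta F_0/4$ and the same inequality for $y$. ∎

A small sample cannot estimate the row norms of $E$, since it can miss large entries. The next lemma shows that this does not matter. The nuclear norm makes it unprofitable to fit a few large entries, and low rank forces the rest of a correction to be visible in the sampled rows and columns.

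**Lemma 3.** *Fix $\Delta$ with $\operatorname{rank}\Delta\le\rho$, $\|\Delta\|_F\le2F_0$ and $\lambda\|\Delta\|_1\le2F_0$. With probability at least $1-2\delta$, $\operatorname{def}(\Delta)\le10\eta F_0$.*

*Proof.* By symmetry, it suffices to bound the row part of the defect by $5\eta F_0$ with probability at least $1-\delta$. Put $d_i=\lambda\|\Delta_{i\cdot}\|_1$, so that $\sum_id_i\le2F_0$.

Auerbach's lemma [23] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(v_k)$ be such a basis for the row space of $\Delta$ with the $\ell_1$ norm, and put $\nu_j=\rho^{-1}\sum_k|(v_k)_j|$. Then

$$\sum_j\nu_j\le1,\qquad g_{ij}\le\lambda|\Delta_{ij}|\le\rho\,d_i\nu_j. \tag{4}$$

Call a position *small* if $|E_{ij}|\le\lambda F_0/\eta^2$. At most $\eta^2/\lambda^2$ positions are not small. By Cauchy–Schwarz, the sum of $g_{ij}$ over them is at most $\eta\|\Delta\|_F\le2\eta F_0$.

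Put $w_j=\lambda\|E_{\cdot j}\|_1$, and let $\tilde w_j$ be the part of this sum that comes from small positions. Define

$$\mathcal J=\{j:\tilde w_j>\eta(w_j+F_0\nu_j)\}.$$

Since $\sum_{j\notin\mathcal J}\tilde w_j\le2\eta F_0$, we have

$$\sum_i\sum_{j\notin\mathcal J}g_{ij}\le4\eta F_0. \tag{5}$$

Consider one trial, and let $\chi_{ij}$ indicate that it selects $(i,j)$. Given the draws, the mean of $z\chi_{ij}$ is $\frac{\lambda mn}{n_\lambda}|E_{ij}|$ times the number of draws equal to $(i,j)$. Given that a particular draw equals $(i,j)$, the mean of $z$ is at most $|E_{ij}|/\lambda+F_0$. Hence, for small positions,

$$\mathbb E[z\chi_{ij}]=\lambda|E_{ij}|,\qquad\mathbb E[z^2\chi_{ij}]\le\lambda|E_{ij}|\cdot2F_0/\eta^2. \tag{6}$$

Define $\xi_i=z\,g_{ij^*}/\tilde w_{j^*}$ if the trial selects a small position with $j^*\in\mathcal J$, and $\xi_i=0$ otherwise. For $j\in\mathcal J$, (4) gives $g_{ij}/\tilde w_j\le\rho d_i/(\eta F_0)$. So by (6),

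$$\mathbb E\,\xi_i=\sum_{j\in\mathcal J}g_{ij},\qquad\mathbb E\,\xi_i^2\le\frac{2F_0}{\eta^2}\sum_{j\in\mathcal J}\frac{g_{ij}^2}{\tilde w_j}\le\frac{2\rho\,d_i^2}{\eta^3}.$$

Let $\bar\xi_i$ be the average over the $p$ trials. Then

$$\mathbb E\sum_i|\bar\xi_i-\mathbb E\,\xi_i|\le2F_0\sqrt{2\rho/(p\eta^3)}\le\eta\delta F_0 .$$

By Markov's inequality, $\sum_i|\bar\xi_i-\mathbb E\,\xi_i|\le\eta F_0$ with probability at least $1-\delta$.

For $j\in\mathcal J$ we also have $\eta g_{ij}/\tilde w_j\le|E_{ij}|/\|E_{\cdot j}\|_1$, so $\alpha_i/\eta\ge\bar\xi_i$. The defect of row $i$ is therefore at most $\sum_{j\notin\mathcal J}g_{ij}+|\bar\xi_i-\mathbb E\,\xi_i|$. Sum over $i$ and use (5). ∎

Suppose now that $\Gamma>0$. Round $\alpha_i/\Gamma+1/m$ up to an integer power of two $a_i$, and round $\beta_j/\Gamma+1/n$ up to an integer power of two $b_j$. Then $\sum_ia_i\le4$ and $\sum_jb_j\le4$. Each of the vectors $a,b$ takes at most $2+\lfloor\log_2m\rfloor$ values. We call a maximal set of rows, or of columns, with equal weight a *level*.

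With $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$, change variables by

$$L(X)=L_0+\frac\Gamma\lambda A^{1/2}XB^{1/2},\qquad\tilde E=\frac\lambda\Gamma A^{-1/2}EB^{-1/2}.$$

Then $F(L(X))=\Gamma\,(\phi(X)+h(X))$, where

$$\phi(X)=\frac{\|L(X)\|_*}\Gamma,\qquad h(X)=\max_{Y\in\mathcal B}\langle Y,\tilde E-X\rangle,\qquad\mathcal B=\big\{Y:|Y_{ij}|\le\sqrt{a_ib_j}\big\}. \tag{7}$$

We have $\phi(0)\le1$. The dual radius is now $\omega=4$, so $h$ is $4$-Lipschitz in the Frobenius norm. The next theorem gives a dimension-free primal radius as well.

**Theorem 1.** *With probability at least $1-3\delta$, we have $\Gamma\le F_0/\delta$ and the following holds.*

1. *If $\Gamma=0$, then $F_0\le f_r+21\eta F_0$.*
2. *If $\Gamma>0$, there is a matrix $X^\circ$ with $\|X^\circ\|_*\le3\rho/\eta$ and $F(L(X^\circ))\le f_r+21\eta F_0$.*

*Proof.* The bound on $\Gamma$ fails with probability at most $\delta$, by Markov's inequality. If $f_r\ge F_0$, the zero correction proves the rest. Otherwise $\Delta=L^\star-L_0$ satisfies the hypotheses of Lemma 3. With probability at least $1-2\delta$, Lemma 2 then gives a matrix $\Delta^\circ$ of rank at most $\rho$ that satisfies (3) and

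$$F(L_0+\Delta^\circ)\le f_r+21\eta F_0.$$

If $\Gamma=0$, then (3) forces $\Delta^\circ=0$. Otherwise put $X^\circ=\frac\lambda\Gamma A^{-1/2}\Delta^\circ B^{-1/2}$ and apply the Schur test. For unit vectors $u,v$, Cauchy–Schwarz and (3) give

$$|u^\top X^\circ v|\le\Big(\sum_{i,j}\frac{\lambda|\Delta^\circ_{ij}|u_i^2}{\Gamma a_i}\Big)^{1/2}\Big(\sum_{i,j}\frac{\lambda|\Delta^\circ_{ij}|v_j^2}{\Gamma b_j}\Big)^{1/2}\le\frac3\eta .$$

Since $\operatorname{rank}X^\circ\le\rho$, the claim follows. ∎

It remains to choose restriction operators that respect both the weights and the nuclear norm. Call matrices $U,V$ with orthonormal columns *admissible* if each of their columns is supported on one level, and their ranges contain the column and row spaces of $L_0$, respectively. Then $AU=UA_H$ and $BV=VB_H$ for positive diagonal matrices $A_H,B_H$. Define the entrywise affine bijection

$$N(C)=\Gamma^{-1}U^\top L_0V+\lambda^{-1}A_H^{1/2}CB_H^{1/2}.$$

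We have $L(UCV^\top)=\Gamma\,UN(C)V^\top$ and $N(U^\top XV)=\Gamma^{-1}U^\top L(X)V$. Hence

$$\phi(UCV^\top)=\|N(C)\|_*,\qquad\|N(U^\top XV)\|_*\le\phi(X). \tag{8}$$

Thus prolongation preserves the nuclear norm term, and restriction does not increase it.

### 3.2 Weighted Multilevel IALM

Given a radius $K\ge1$ and an iteration count $T$, set

$$\mu=1/K,\qquad s=\lceil(24T/\delta)^2\rceil,\qquad n_H=(2+\lfloor\log_2m\rfloor)(r_0+Ts),$$

$$t=\lceil192^2T^5n_H/\delta\rceil,\qquad J=\lceil5T\sqrt{n_H}\rceil,\qquad\mu_H=\sqrt{n_H}/(5K).$$

To *add* a vector to $U$ or $V$ means to split it into its pieces on the levels and to extend the orthonormal basis of each level to span its piece. All draws below are independent. Column $j$ is drawn with probability $\pi_j=b_j/\sum_lb_l$, and rows are drawn with probability proportional to $a_i$.

> **Algorithm 2 (Weighted ML-IALM).** Starting from empty bases, add the left and right singular vectors of $L_0$ to $U$ and $V$. Set $X^{(0)}=Y^{(0)}=Y^{(-1)}=0$. For $k=0,\dots,T-1$, with $G=2Y^{(k)}-Y^{(k-1)}$:
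>
> 1. Draw $s$ columns of $G$ and add them to $U$. Draw $s$ rows of $G$ and add them to $V$.
> 2. Draw $t$ further columns $j_u$. Put $\hat G=\frac1t\sum_u\pi_{j_u}^{-1}Ge_{j_u}e_{j_u}^\top$ and $M_H=U^\top(X^{(k)}+\mu^{-1}\hat G)V$.
> 3. Apply the coarse solver below to $\min_C\|N(C)\|_*+\frac\mu2\|C-M_H\|_F^2$. With its output $C$, set $X^{(k+1)}=UCV^\top$.
> 4. Define $Y^{(k+1)}=\mathcal P_{\mathcal B}[Y^{(k)}+\mu(\tilde E-X^{(k+1)})]$.
>
> Return $\bar L=L(\bar X)$, where $\bar X=\frac1T\sum_{k=1}^TX^{(k)}$.

The operators $U,V$ are always admissible, have at most $n_H$ columns, and have nested ranges. The matrices $Y^{(k)}$ are never formed. Step 4 acts entrywise, so a requested row or column is obtained by replaying it from the corresponding row or column of $\tilde E,X^{(1)},\dots,X^{(k)}$.

The *coarse solver* is ordinary IALM in the variable $W=N(C)$. Put $q(W)=\frac\mu2\|N^{-1}(W)-M_H\|_F^2$. Run $J$ steps of (2) with data matrix $0$, the spectral unit ball as dual set, and penalty $\mu_H$. Writing $W^{(j)}$ and $\check M^{(j)}$ for the two primal sequences in (2), take

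$$W^{(j+1)}=\arg\min_W\ q(W)+\frac{\mu_H}2\|W-\check M^{(j)}\|_F^2 .$$

Return $C=N^{-1}(\bar W)$. Each step consists of an entrywise quadratic minimisation and one SVD of order at most $n_H$.

**Lemma 4.** *For every $C'$ with $\|N(C')\|_*\le5K$, the output of the coarse solver satisfies*

$$\|N(C)\|_*-\|N(C')\|_*\le\mu\langle M_H-C,C-C'\rangle+K/T .$$

*Proof.* Put $C^{(j)}=N^{-1}(W^{(j)})$. The optimality condition $\mu_H(\check M^{(j)}-W^{(j+1)})=\nabla q(W^{(j+1)})$ gives

$$\mu_H\langle\check M^{(j)}-W^{(j+1)},W^{(j+1)}-N(C')\rangle=\mu\langle C^{(j+1)}-M_H,C^{(j+1)}-C'\rangle .$$

The right side is convex in $C^{(j+1)}$, and $C$ is the average of these matrices. Apply Lemma 1 to the nuclear norm, with $\omega^2=n_H$, and then Jensen's inequality. The error is at most $(25K^2\mu_H+n_H/\mu_H)/(2J)\le K/T$. ∎

**Lemma 5.** *Fix $X^\circ$ with $\|X^\circ\|_*\le K$. In iteration $k$, let $P=UU^\top$ and $Q=VV^\top$ be the projections after step 1, and put*

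$$\gamma_k=|\langle G-PGQ,X^\circ\rangle|,\qquad Z^{(k)}=U^\top(\hat G-G)V.$$

*With probability at least $1-2\delta$, we have $\frac1T\sum_k\gamma_k\le K/T$ and $\|Z^{(k)}\|_F\le1/(16T^2)$ for all $k$.*

*Proof.* Condition on the earlier iterations. Since $|G_{ij}|\le3\sqrt{a_ib_j}$, we have $\|Ge_j\|_2^2/\pi_j\le144$. The estimator $\hat G$ is unbiased, so for every fixed $v$,

$$\mathbb E\|(\hat G-G)v\|_2^2\le\frac1t\sum_j\frac{\|Ge_j\|_2^2v_j^2}{\pi_j}\le\frac{144}t\|v\|_2^2. \tag{9}$$

The draws in step 2 are independent of $U$ and $V$, so $\mathbb E\|Z^{(k)}\|_F^2\le144n_H/t$. By Markov's inequality and a union bound, the claim about the $Z^{(k)}$ fails with probability at most $\delta$.

The analogous estimator built from the $s$ columns of step 1 has its range in that of $U$. Hence (9), with $s$ in place of $t$, gives $\mathbb E\|(I-P)Gv\|_2\le12/\sqrt s$ for a unit vector $v$. Condition on those columns and apply the same argument to the rows. This gives $\mathbb E\|(I-Q)G^\top Pu\|_2\le12/\sqrt s$ for a unit vector $u$.

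Now write $G-PGQ=(I-P)G+PG(I-Q)$ and expand $X^\circ$ in its SVD. We obtain $\mathbb E\,\gamma_k\le24K/\sqrt s\le\delta K/T$. Markov's inequality for the average finishes the proof. ∎

**Theorem 2 (Convergence of weighted ML-IALM).** *Fix $X^\circ$ with $\|X^\circ\|_*\le K$. With probability at least $1-2\delta$,*

$$F(\bar L)\le F(L(X^\circ))+\frac{12K\Gamma}T .$$

*Algorithm 2 reads at most $T(2s+t)$ rows and columns of $D$, runs in time $m\,\mathrm{poly}(r_0,T,\log m,1/\delta)$, and returns a matrix of rank at most $n_H$.*

*Proof.* If $\phi(X^\circ)>5K$, then $\phi(X^\circ)+h(X^\circ)>K+h(0)\ge\phi(0)+h(0)$, and we may replace $X^\circ$ by $0$. So assume $\phi(X^\circ)\le5K$, and work on the event of Lemma 5.

We first bound the iterates. Lemma 4 with $C'=0$ gives $\mu\langle C-M_H,C\rangle\le1+K/T\le2K$. Thus $\|C\|_F^2\le\|M_H\|_F\|C\|_F+2K^2$, which implies $\|C\|_F\le\|M_H\|_F+2K$. Since $\|G\|_F\le12$ and $\|Z^{(k)}\|_F\le1$, we have $\|M_H\|_F\le\|X^{(k)}\|_F+13K$. By induction, $\|X^{(k)}\|_F\le15kK$.

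Next take $C'=U^\top X^\circ V$, which is allowed in Lemma 4 by (8). Let $M^{(k)}=X^{(k)}+\mu^{-1}G$, as in (2). The ranges are nested, so $PX^{(k)}Q=X^{(k)}$. Also, $G-PGQ$ is orthogonal to $X^{(k+1)}$. Therefore

$$\mu\langle M_H-C,C-C'\rangle=\mu\langle M^{(k)}-X^{(k+1)},X^{(k+1)}-X^\circ\rangle+\langle G-PGQ,X^\circ\rangle+\langle Z^{(k)},C-C'\rangle .$$

The last term is at most $K/T$, because $\|C-C'\|_F\le16TK$. Lemma 4 and (8) now give

$$\phi(X^{(k+1)})-\phi(X^\circ)\le\mu\langle M^{(k)}-X^{(k+1)},X^{(k+1)}-X^\circ\rangle+\gamma_k+2K/T .$$

Average over $k$, use the convexity of $\phi$, and add Lemma 1 for the function $h$ in (7):

$$(\phi+h)(\bar X)-(\phi+h)(X^\circ)\le\frac{K+16K}{2T}+\frac{3K}T\le\frac{12K}T .$$

For the cost, each $X^{(k)}$ is stored with at most $n_H$ columns per factor. One row or column of $G$ therefore costs $O(mTn_H)$. All other work involves matrices with one side at most $m$ and the other polynomial in the stated parameters. Finally, the column space of $\bar L$ lies in the range of the last $U$. ∎

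### 3.3 Multilevel Cycles for PCP

Theorems 1 and 2 reduce the error to a small fraction of $F_0$, but they increase the rank. To repeat them, we need to restore the rank at a loss that does not depend on the rank reached. Put $\Lambda=\lceil\log_2(n/\delta)\rceil$.

> **Algorithm 3 (Rank reduction).** Given $L$, draw $\Psi\in\mathbb R^{r\times m}$ with independent standard Cauchy entries. Let $v_1,\dots,v_n$ be the columns of $\Psi L$. Start with $\Theta=0\in\mathbb R^{n\times n}$ and all indices uncovered. Repeat $\Lambda$ times, stopping if every index is covered:
>
> 1. Draw $j_1,\dots,j_{4r}$ independently and uniformly from the uncovered indices.
> 2. For each uncovered $j$, test by a least-norm solve whether $v_j=\sum_u\theta_uv_{j_u}$ for some $\theta$ with $\|\theta\|_2\le1$. If so, set $\Theta e_j=\sum_u\theta_ue_{j_u}$ and mark $j$ covered.
>
> Return $L\Theta$.

The output has rank at most $4r\Lambda$. If $L$ has factors with $n_H$ columns, the cost is $m\,\mathrm{poly}(n_H,r,\Lambda)$.

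**Lemma 6.** *Let $\kappa=17r^3\Lambda^2\delta^{-3}$. With probability at least $1-6\delta$, $F(L\Theta)\le\kappa\,(F(L)+f_r)$.*

*Proof.* We first show that the row space of $\Psi L$ contains a good $\ell_1$ approximation of $L$. Recall that for a row $\psi^\top$ of $\Psi$ and a fixed $x\ne0$, the variable $\psi^\top x/\|x\|_1$ is standard Cauchy.

Fix an $r$-dimensional space containing the columns of $L^\star$. For each row $\psi_k^\top$, choose a nonzero $x_k$ in this space that is annihilated by the other rows and depends only on them. Let $\Xi$ have columns $x_k/(\psi_k^\top x_k)$. Then $\Psi\Xi=I$, so these columns form a basis of the space and $\Xi\Psi L^\star=L^\star$. The $\ell_1$ norm of each column is the reciprocal of the modulus of a standard Cauchy variable. With probability at least $1-\delta$, all these norms are at most $r/\delta$.

Put $\Delta=L-L^\star$. Then $\|\Psi\Delta\|_1=\sum_{k,j}\|\Delta_{\cdot j}\|_1|\xi_{kj}|$, where each $\xi_{kj}$ is standard Cauchy. With probability at least $1-\delta$, all $|\xi_{kj}|$ are at most $\tau=rn/\delta$. Moreover,

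$$\mathbb E\big[|\xi_{kj}|\mathbf 1_{\{|\xi_{kj}|\le\tau\}}\big]=\pi^{-1}\ln(1+\tau^2)\le2\Lambda.$$

Hence $\|\Psi\Delta\|_1\le2r\Lambda\delta^{-1}\|\Delta\|_1$ with probability at least $1-2\delta$. The matrix $\tilde L=\Xi\Psi L$ satisfies $L-\tilde L=\Delta-\Xi\Psi\Delta$. So, with probability at least $1-3\delta$,

$$\lambda\|L-\tilde L\|_1\le3r^2\Lambda\delta^{-2}(F(L)+f_r). \tag{10}$$

Now condition on $\Psi$. We claim that among any $4r+1$ vectors in $\mathbb R^r$, all but at most $2r$ are combinations of the others with coefficient norm at most one. Arrange the vectors as columns of a matrix, and let $\Pi$ be the orthogonal projection onto its row space. The vector $(I-\Pi)e_u$ lies in its kernel. If $\Pi_{uu}\le1/2$, this expresses column $u$ through the others with squared coefficient norm $\Pi_{uu}/(1-\Pi_{uu})\le1$. Since $\operatorname{tr}\Pi\le r$, the claim follows.

Apply the claim to the $4r$ draws of a round and one further uniform uncovered index. By exchangeability, the round covers at least half of the remaining indices in expectation. So all indices are covered with probability at least $1-n2^{-\Lambda}\ge1-\delta$. In that case $\Psi L\Theta=\Psi L$, and hence $\tilde L\Theta=\tilde L$.

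Let $X$ be a fixed matrix, and consider a round with $n'$ uncovered indices. The columns of $X\Theta$ assigned in this round form the product of $[X_{\cdot j_1}\cdots X_{\cdot j_{4r}}]$ and a matrix with at most $n'$ columns of length at most one. This product has $\ell_1$ norm at most $n'\sum_u\|X_{\cdot j_u}\|_1$ and nuclear norm at most $(n'\sum_u\|X_{\cdot j_u}\|_2^2)^{1/2}$. Taking expectations and summing over rounds gives

$$\mathbb E\|X\Theta\|_1\le4r\Lambda\|X\|_1,\qquad\mathbb E\|X\Theta\|_*\le2\sqrt r\,\Lambda\|X\|_F .$$

Apply Markov's inequality to the first bound with $X=L-\tilde L$, and to the second with $X=L$. When $\tilde L\Theta=\tilde L$, we have $D-L\Theta=(D-L)+(L-\tilde L)-(L-\tilde L)\Theta$. Thus, with conditional probability at least $1-3\delta$,

$$F(L\Theta)\le2\sqrt r\,\Lambda\delta^{-1}F(L)+5r\Lambda\delta^{-1}\lambda\|L-\tilde L\|_1 .$$

Combine this with (10). ∎

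> **Algorithm 4 (Multilevel PCP).** Given $r$ and $\epsilon$, set $c=\lceil\log_2m\rceil$ and $\delta=1/(110(c+1))$. With $\Lambda$ and $\kappa$ as above, set
> $$r_0=4r\Lambda,\quad\rho=r+r_0,\quad\eta=\frac\epsilon{110\kappa},\quad K=\frac{3\rho}\eta,\quad T=\Big\lceil\frac{12K}{\eta\delta}\Big\rceil .$$
> Start from $L_0=0$ and perform cycles $0,\dots,c$:
>
> 1. Run Algorithm 1 at $L_0$.
> 2. If $\Gamma=0$, set $\bar L=L_0$. Otherwise compute $\bar L$ by Algorithm 2.
> 3. In the last cycle, return $\bar L$. Otherwise replace $L_0$ by the output of Algorithm 3 on $\bar L$.

**Theorem 3 (Main theorem).** *Let $D\in\mathbb R^{m\times n}$ be arbitrary, with $m\ge n$. Let $0<\lambda\le1$, $1\le r\le n$ and $0<\epsilon\le1$. Algorithm 4 runs in time*

$$(m+\lambda^2mn)\cdot\mathrm{poly}(r,\log m,1/\epsilon)$$

*and returns a factored matrix $L$ that, with probability at least $9/10$, satisfies*

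$$\|L\|_*+\lambda\|D-L\|_1\le(1+\epsilon)f_r .$$

*The rank of $L$ and the order of every SVD are at most $\mathrm{poly}(r,\log m,1/\epsilon)$. In particular, if PCP has a solution of rank at most $r$ and $\lambda=O(1/\sqrt m)$, then it is solved to relative error $\epsilon$ in time $m\cdot\mathrm{poly}(r,\log m,1/\epsilon)$.*

*Proof.* Let $F_k$ be the value of $F(L_0)$ at the start of cycle $k$. The matrix $X^\circ$ of Theorem 1 is determined before Algorithm 2 makes any draws, so Theorem 2 applies to it. Conditionally on the earlier cycles, with probability at least $1-5\delta$,

$$F(\bar L)\le f_r+21\eta F_k+\frac{12KF_k}{\delta T}\le f_r+22\eta F_k. \tag{11}$$

This includes the case $\Gamma=0$. By Lemma 6, except with a further probability $6\delta$,

$$F_{k+1}\le\kappa(2f_r+22\eta F_k)\le2\kappa f_r+F_k/2 .$$

All these events hold together with probability at least $1-11\delta(c+1)=9/10$. The initial value satisfies

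$$F(0)=\lambda\|D\|_1\le\lambda\|D-L^\star\|_1+\lambda\sqrt{mn}\,\|L^\star\|_F\le mf_r .$$

Therefore $F_c\le4\kappa f_r+2^{-c}mf_r\le5\kappa f_r$. In the last cycle, (11) gives $F(\bar L)\le(1+110\eta\kappa)f_r=(1+\epsilon)f_r$.

The parameters $c,r_0,p,T,s,n_H,t,J$ are all polynomial in $r$, $\log m$ and $1/\epsilon$. The SVD of $L_0$ is obtained from QR decompositions of its factors and one SVD of order at most $r_0$. Adding the costs of Algorithms 1–3 proves the time bound. ∎

The total number of outer IALM iterations is $r^7\epsilon^{-2}\operatorname{polylog}m$. The rank hypothesis of [1] alone gives $f_r=f^\star$ when $r$ is the coarse dimension used there. Theorem 3 thus applies to every instance covered by that paper's convergence theorem for ML-IALM, apart from the trivial range $\lambda>1$.

### 3.4 Optimality of the Running Time

If $\lambda^2mn\le1$, then $\lambda\|L\|_1\le\|L\|_*$ for all $L$, and $L=0$ is optimal. Once $\lambda^2mn$ exceeds a constant, both terms in Theorem 3 are necessary.

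**Theorem 4.** *Let $\lambda\le1$ and $\lambda^2mn\ge100$. Suppose a randomised algorithm reads at most $Q$ entries and, for every $D$ with a rank-one solution, returns $L$ with $F(L)\le\frac32f^\star$ with probability at least $2/3$. Then $Q\ge\max\{m/2,\ \lambda^2mn/100\}$.*

*Proof.* By averaging over the random choices, it suffices to consider a deterministic algorithm that succeeds on two thirds of a given finite family of inputs.

First let $D=x\mathbf 1^\top$ with $x\in\{\pm1\}^m$. By the Example, $f^\star=\sqrt{mn}$, so success implies $\|D-L\|_1\le0.15\,mn$. Suppose $Q<m/2$. Flipping the signs of all unread rows pairs each input with another that gives the same output and lies at $\ell_1$ distance more than $mn$. The algorithm fails on at least one input of each pair, a contradiction.

Next put $k_2=\min\{n,\lceil4/\lambda^2\rceil\}$ and $k_1=\lceil4/(\lambda^2k_2)\rceil$. Then $k_1\le m$ and $4\le\lambda^2k_1k_2\le8$. The matrix contains

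$$\lfloor m/k_1\rfloor\lfloor n/k_2\rfloor\ge\lambda^2mn/32$$

disjoint $k_1\times k_2$ blocks. Let $D$ be the indicator of one of them. By the Example, success implies $\|D-L\|_1\le\frac34k_1k_2$. Two such inputs are at $\ell_1$ distance $2k_1k_2$, so one output succeeds for at most one block.

The run in which every answer is zero touches at most $Q$ blocks, and all other blocks produce the same output. Hence $Q+1\ge\frac23\lambda^2mn/32$, which gives $Q\ge\lambda^2mn/100$. ∎

## 4 Conclusion

A multilevel augmented Lagrangian method for PCP does not need to be given a coarse space that contains the solution. If a low-rank solution exists, a sample of entries, rows and columns determines a coarse model that reaches any prescribed relative accuracy. For fixed $r$ and fixed $\epsilon\le1/2$, the running time is optimal up to logarithmic factors in the range of Theorem 4.

The result is a worst-case complexity bound, and we report no experiments. The polynomial in $r$, $\log m$ and $1/\epsilon$ has large degree, and our coarse dimension is larger than the one used in [1]. The guarantee concerns the objective value, and the output may have rank above $r$. Reducing the polynomial and treating partially observed data remain open here.

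## References

1. V. Hovhannisyan, Y. Panagakis, P. Parpas, S. Zafeiriou. Fast multilevel algorithms for compressive principle component pursuit. arXiv:2206.13369.
2. E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
3. Z. Lin, M. Chen, Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.
4. N. S. Aybat, D. Goldfarb, S. Ma. Efficient algorithms for robust and stable principal component pursuit problems. arXiv:1309.6976.
5. B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50, 2012.
6. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
7. C. Mu, Y. Zhang, J. Wright, D. Goldfarb. Scalable robust matrix recovery: Frank–Wolfe meets proximal methods. *SIAM J. Sci. Comput.* 38, 2016.
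8. A. Yurtsever, O. Fercoq, V. Cevher. A conditional-gradient-based augmented Lagrangian framework. ICML, 2019.
9. D. Garber, A. Kaplan. Low-rank extragradient method for nonsmooth and low-rank matrix optimization problems. arXiv:2202.04026.
10. D. Garber, T. Livney, S. Sabach. Faster projection-free augmented Lagrangian methods via weak proximal oracle. arXiv:2210.13968.
11. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.
12. R. Liu, Z. Lin, S. Wei, Z. Su. Solving principal component pursuit in linear time via $l_1$ filtering. arXiv:1108.5359.
13. X. Yi, D. Park, Y. Chen, C. Caramanis. Fast algorithms for robust PCA via gradient descent. arXiv:1605.07784.
14. Y. Cherapanamjeri, K. Gupta, P. Jain. Nearly-optimal robust matrix completion. arXiv:1606.07315.
15. Z. Song, D. P. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. arXiv:1611.00898.
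16. A. V. Mahankali, D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. arXiv:2007.10307.
17. F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low rank approximation. arXiv:1705.06730.
18. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
19. A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51, 2004.
20. R. Salakhutdinov, N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. NIPS, 2010.
21. T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.
22. P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53, 2006.
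23. J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.
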